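# Checking Robustness of Transactional Programs That Read the Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transactional program is robust if it has the same traces under a weak consistency model as under a stronger one. Beillahi, Bouajjani, and Enea reduce robustness between causal consistency (CC), prefix consistency (PC), and snapshot isolation (SI) to reachability under serializability (SER). One of their examples compares the current time with a deadline, but their language has no clock. We study how far their results extend to programs with finitely many processes, finite data, and a global clock, when traces record the branches taken but not the clock values. Robustness against CC is undecidable for five processes that use timeouts and test stored timestamps for equality, although reachability under SER is in PSPACE. With only one local timer per process, it is Ackermann-hard to decide whether all CC traces satisfy the axioms of a stronger model. Both problems are PSPACE-complete if only fixed deadlines are used. Between PC, SI, and SER, they are PSPACE-complete for all these uses of the clock. If traces do not record branches, robustness is undecidable for every pair of the four models, already with local timers.

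## 1 Introduction

Databases offer several consistency models for transactions, and the weaker ones are cheaper to provide. A program written for a model Y can be moved to a weaker model X if it is *robust*, that is, if it has the same traces under both. Beillahi, Bouajjani, and Enea [8] study this property for the increasingly strong models CC, PC, and SI. They reduce both cases, CC versus PC and PC versus SI, to reachability under SER. Robustness of finite-state programs is then in PSPACE, as it is relative to SER [6,7].

The application that they designed themselves, Betting, accepts a bet if `time < TIMEOUT` and settles the bets if `time > TIMEOUT`. Their semantics has no clock, and a clock cannot be modeled as an ordinary shared variable, since a replica may hold a stale copy of a variable. We ask whether their results survive when `time` really is a clock.

We consider three increasingly general uses of it. A *deadline* compares the clock with a constant. A *timeout* compares it with an earlier reading by the same process. *Timestamps* are readings that can be stored in the database and compared with each other.

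A clock also separates two definitions that otherwise agree. Robustness asks that the two sets of traces be equal. *Anomaly freedom* asks only that every trace under X satisfy the axioms of Y. The table gives our results for programs with finitely many processes and finite data. Traces record the branches taken but not the clock values, and Y is any of PC, SI, SER that is stronger than X. Entries concern both definitions unless stated otherwise.

| Use of the clock | X = CC | X = PC or SI |
|---|---|---|
| deadlines | PSPACE-complete | PSPACE-complete |
| timeouts | anomaly freedom is Ackermann-hard | PSPACE-complete |
| timestamps | undecidable | PSPACE-complete |

The main result is the undecidability (Theorem 1). Reachability under SER remains in PSPACE for these programs, so the reduction for CC cannot be extended to them by any computable construction. For timeouts and X = CC we prove no upper bound, and we leave the decidability of both definitions open.

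The right column needs a new algorithm, because a violation may now have an acyclic happens-before relation. Its assumption on traces is necessary. If branches are not recorded, robustness is undecidable for all six pairs of models, for two processes with timeouts (Theorem 5).

## 2 Overview

**Violations without cycles.** Consider the following two transactions, simplified from Betting and run by different processes.

```
PlaceBet:  [ assume time < TIMEOUT;  bet := 3 ]
SettleBet: [ r := bet;  assume time > TIMEOUT ]
```

Under SI, PlaceBet can begin before the deadline and commit after SettleBet has taken its snapshot. The bet is accepted and then ignored, as in [8, Fig. 1(h)]. This trace has a single dependency between the two transactions, so it satisfies the axioms of SER. Yet no serial execution produces it, because the clock puts PlaceBet first. The program is anomaly-free but not robust against SI relative to SER.

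**Delays as counters.** Under CC, a process may read a stream of updates long after they were written. Its delay is an unbounded number, which timeouts can increase, decrease, and test for zero. The delay creates no cycle in the trace. A program can therefore run a counter machine while all its traces satisfy the axioms of SER. Missed updates make the counters lossy, and timestamps let a reader detect missed updates.

**Hiding the computation.** For robustness this is not enough, since a trace that needs a long delay is already a violation. We make all delays optional, so that every trace can also be executed serially, in lockstep. A single last transaction tests an equality that holds only if three processes used their full timeout in every earlier step. The counter machine is thus forced to run only in the traces that contain this transaction.

**PC and SI.** Here a process has at most one pending transaction, so executions are generated by a finite automaton. A trace that cannot be timed under the stronger model has a certificate, a cycle of positive weight in a constraint graph. We guess this cycle along the execution.

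## 3 Consistency Models with a Clock

**Syntax.** A program is a finite set of processes. A process is a finite directed graph with an initial node, whose edges are called *rules*. A rule is a straight-line transaction body: it reads shared variables into local registers, executes `assume` statements, and then assigns to registers and shared variables. The graph expresses branches and loops.

Variables and registers hold either *data* (bit vectors, manipulated by Boolean circuits) or *timestamps* (natural numbers). All are initially 0. A *time term* is a timestamp register, the constant 0, or `time`, the value of the clock when the transaction begins. Only time terms can be assigned to timestamps. An `assume` tests either data or a *timing constraint* α − β ≤ m, where α, β are time terms and m is an integer in binary. Equalities abbreviate pairs of constraints.

A *timeout program* has no shared timestamps, and each of its constraints mentions `time`. A *deadline program* has no timestamp variables or registers. A deadline program without constraints is *clock-free*.

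**Semantics.** A *trace* is a finite set of transactions, each labeled by its rule and by the data it reads and writes, together with the following relations.

- The program order PO orders the transactions of each process. They follow a path from its initial node and obey its data tests and assignments.
- The read-from relation WR gives each read a source that writes the same variable, and the same value in the case of data. PO ∪ WR is acyclic.
- The store order WW totally orders the writers of each variable.
- (t,t′) ∈ RW if t ≠ t′ and, for some x, t′ follows the source of t's read of x in the store order of x.

An initial transaction ι writes all variables and comes first in PO and WW. A trace contains no clock values. However, following the copies backwards gives every evaluated time term an *origin*: the transaction whose `time` it holds, or ι for 0.

Each transaction t has a begin event b(t) and a commit event c(t). For a trace τ and a model X, the graph G_X(τ) has the edges b(t) → c(t) and those in the following table.

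| (t,t′) in | CC | PC | SI | SER |
|---|---|---|---|---|
| PO ∪ WR | c(t) → b(t′) | c(t) → b(t′) | c(t) → b(t′) | c(t) → b(t′) |
| WW | none | c(t) → c(t′) | c(t) → b(t′) | c(t) → b(t′) |
| RW | none | b(t) → c(t′) | b(t) → c(t′) | c(t) → b(t′) |

The trace is *CC-consistent* if PO ∪ WR ∪ WW is acyclic and (PO ∪ WR)⁺;RW is irreflexive. For the other models, it is *X-consistent* if G_X(τ) is acyclic. These are the usual characterizations of the axioms [8,10,11].

**Definition 1.** An *X-timing* of τ is a map θ from events to ℕ such that θ(b(ι)) = 0, θ does not decrease along the edges of G_X(τ), and every evaluated constraint holds when a term with origin t is given the value θ(b(t)). The set Tr_X(P) consists of the X-consistent traces of P that have an X-timing.

We write θ(t) for θ(b(t)). Under CC, the definition says that an update is not seen before it commits, and it puts no bound on delivery time. In a CC-timing we may always take θ(c(t)) = θ(t). An edge for one model is a path for every stronger model, so

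Tr_SER(P) ⊆ Tr_SI(P) ⊆ Tr_PC(P) ⊆ Tr_CC(P).

For X ≠ CC there is an operational description. An *X-execution* is a sequence of clock ticks, begin steps, and commit steps over a central memory. A begin step of an idle process reads the memory, passes the tests, and computes the writes. The transaction is then *pending* until its commit step applies the writes. Under SI, transactions pending together write disjoint sets of variables. Under SER, at most one is pending. None is pending at the end.

**Lemma 1.** *For X ∈ {PC, SI, SER}, Tr_X(P) is the set of traces of the X-executions of P.*

The lemmas are proved in the appendix. Real-valued time gives the same sets of traces for our non-strict constraints, since rounding a timing down preserves them.

### 3.1 Robustness

**Definition 2.** Let X be weaker than Y. A program P is *robust* against X relative to Y if Tr_X(P) = Tr_Y(P). It is *anomaly-free* against X relative to Y if every trace in Tr_X(P) is Y-consistent.

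Robustness implies anomaly freedom. For clock-free programs, both coincide with robustness in the sense of [8].

## 4 Robustness Against CC Relative to PC

Both lower bounds in this section use counter machines and a litmus test.

A *machine* with d counters is a finite graph with an initial state, whose edges are called instructions. An instruction I has an effect δ(I) ∈ ℤᵈ, which is zero or changes one counter by ±1. It also has a set Z(I) of counters that it tests for zero, and δ(I) = 0 if Z(I) ≠ ∅. The instruction `halt` tests all counters and leads to a final state with no outgoing edge.

A *halting run* is a path I₁,…,Iₙ from the initial state with Iₙ = `halt`, together with vectors v₀ = 0, v₁,…,vₙ in ℕᵈ such that

v_k = v_{k−1} + δ(I_k), and v_{k−1}(i) = 0 for all i ∈ Z(I_k).

In a *lossy* halting run, the first condition is weakened to v_k ≤ v_{k−1} + δ(I_k). The existence of a halting run is undecidable for d = 2 [17]. The existence of a lossy halting run is Ackermann-hard when d is part of the input [18].

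An *alarm* is the following code over fresh variables, attached to a designated node in each of two processes p and q.

```
p:  [ go := 1 ];                 [ x := 1 ];  [ r := y ]
q:  [ r := go; assume r = 1 ];   [ y := 1 ];  [ r := x ]
```

If p does not reach its node, none of this code is executed. A trace in Tr_CC that brings both processes to their nodes can be extended so that both final reads return initial values. This is store buffering, which is CC-consistent but not PC-consistent.

### 4.1 Timestamps

**Theorem 1.** *From a two-counter machine M one can compute a program P_M such that:*

1. *if M has no halting run, then Tr_CC(P_M) = Tr_SER(P_M);*
2. *otherwise, some trace in Tr_CC(P_M) is not PC-consistent.*

*The program has five processes, each variable is written by one process, and the timing constants have absolute value at most 6. The only tests on timestamps that do not mention `time` are equalities between two registers.*

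The processes p₀,…,p₄ form a pipeline. Process p_j writes a data variable `cmd_j`, whose initial value is not an instruction, and two timestamps `prev_j` and `cur_j`. It handles an instruction I with the rule Step_j(I):

```
[ (ins, pv, cu) := (cmd_{j-1}, prev_{j-1}, cur_{j-1})    // if j ≥ 1
  assume ins = I and pv = seen                           // if j ≥ 1
  assume time = cu                                       // if j ∈ S(I)
  assume 2 ≤ time − last ≤ u_j(I)
  (cmd_j, prev_j, cur_j) := (I, last, time)
  seen := cu                                             // if j ≥ 1
  last := time ]
```

Here S(`halt`) = {2,3,4}, and S(I) = {i+1 : i ∈ Z(I)} for the other instructions. For δ(I) = (δ₁,δ₂), the timeouts are u₀ = u₄ = 2 and

u₁ = 4 − 2δ₁ − δ₂,  u₂ = 4 + δ₁ − δ₂,  u₃ = 4 + δ₁ + 2δ₂.

They lie between 2 and 6 and satisfy

u₁ + u₂ + u₃ = 12,  u₂ − u₁ = 3δ₁,  u₃ − u₂ = 3δ₂.  (1)

Process p₀ follows the graph of M. The others loop over all instructions and leave the loop on `halt`. Process p₄ also runs Start before its loop and Check after it:

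```
Start: [ start := time; last := time ]
Check: [ (ins, cu) := (cmd_0, cur_0); assume ins = halt and cu = start ]
```

The alarm is attached to p = p₄ after Check and to q = p₀ after `halt`.

Let s_{j,k} be the k-th Step transaction of p_j in a trace. The test `pv = seen` prevents a process from missing or repeating an instruction.

**Lemma 2.** *In a trace in Tr_CC(P_M), every s_{j,k} with j ≥ 1 reads all three variables from s_{j−1,k}.*

Until Check is executed, nothing prevents all processes from taking two ticks per step.

**Lemma 3.** *A trace in Tr_CC(P_M) that does not contain Check belongs to Tr_SER(P_M).*

Check asserts that p₄ started only when p₀ finished. After n instructions, this forces p₁, p₂, p₃ to finish at time 4n. By (1), they can do so only by using every timeout in full. The delay of p_{i+1} behind p_i is then three times counter i.

**Lemma 4.** *Some trace in Tr_CC(P_M) contains Check if and only if M has a halting run.*

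*Proof of Theorem 1.* If M has no halting run, no trace contains Check by Lemma 4, and Lemma 3 gives the first claim. Otherwise, take a trace that contains Check, and remove any alarm transactions. Both p₄ and p₀ have reached their designated nodes, so the alarm gives the second claim. □

**Corollary 1.** *Robustness and anomaly freedom against CC, relative to each of PC, SI, and SER, are undecidable for programs with five processes. Neither problem has a computable reduction to reachability under SER for the programs of Section 3.*

The second statement holds because that reachability problem is in PSPACE, by Lemma 7 below.

### 4.2 Timeouts

Anomaly freedom remains hard when no clock value is ever written to the database.

**Theorem 2.** *Anomaly freedom against CC, relative to each of PC, SI, and SER, is Ackermann-hard for timeout programs when the number of processes is part of the input. This holds with one timestamp register per process and timing constants of absolute value at most 3.*

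Let M have d ≥ 1 counters. At every non-final state, add a decrementing loop for each counter. This preserves the existence of a lossy halting run, and such a run now exists exactly when a halting run does.

The program Q_M has processes p₀,…,p_d. Its variables are `cmd`, which holds an instruction and a bit, and the bits `ack_1`,…,`ack_d`. Process p₀ follows the graph of M and runs two rules in succession for each instruction I:

```
Send(I): [ assume time − last = 2
           e := ¬e; cmd := (I, e); last := time ]
Wait(I): [ r_i := ack_i           // for each i ∈ Z(I)
           assume r_i ≠ a_i       // for each i ∈ Z(I)
           assume time = last
           a_i := r_i ]           // for each i ∈ Z(I)
```

For i ≥ 1, process p_i has nodes 1, 2, 3 and a terminal node, and it starts at node 2. For each w ∈ {1,2,3} and each I, the following rule leads from node w to node 2 + δ_i(I), or to the terminal node if I = `halt`.

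```
Recv(I): [ (ins, f) := cmd
           assume ins = I and f ≠ e and time − last = w
           e := f; last := time
           a := ¬a; ack_i := a ]  // this line only if i ∈ Z(I)
```

The alarm is attached to p = p₀ after Wait(`halt`) and to q = p₁ at its terminal node. The first lemma says that delays do not show in the dependencies.

**Lemma 5.** *A trace in Tr_CC(Q_M) that does not contain Wait(`halt`) is SER-consistent.*

Counter i is the delay of p_i behind p₀. An instruction that p_i receives changes this delay by δ_i(I). One that it misses changes the delay by −2, which amounts to a loss.

**Lemma 6.** *Some trace in Tr_CC(Q_M) contains Wait(`halt`) if and only if M has a lossy halting run. In such a trace, every p_i with i ≥ 1 has reached its terminal node.*

*Proof of Theorem 2.* If M has no lossy halting run, Lemmas 5 and 6 show that all traces in Tr_CC(Q_M) are SER-consistent. Otherwise, Lemma 6 and the alarm give a trace that is not PC-consistent. □

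## 5 Robustness Against PC Relative to SI

We prove a statement that covers both definitions. Two programs that differ only in their timing constraints have the same traces once corresponding rules are identified, so their sets Tr_X can be compared.

**Theorem 3.** *Let X, Y ∈ {PC, SI, SER}. Given programs P and P′ that differ only in their timing constraints, deciding Tr_X(P) ⊆ Tr_Y(P′) is in PSPACE.*

The first step is the usual abstraction of clock differences [5].

**Lemma 7.** *For X ∈ {PC, SI, SER}, the X-executions of P are recognized by a finite automaton whose states have polynomial size and whose transitions can be checked in polynomial time.*

Next, define a weighted graph H(τ). It contains the edges of G_Y(τ), called *order edges*, with weight 0. For each constraint α − β ≤ m of P′ evaluated in τ, where α and β have origins t and t′, it also contains an edge b(t) → b(t′) of weight −m.

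**Lemma 8.** *A trace τ is not in Tr_Y(P′) if and only if H(τ) has a cycle of order edges or a cycle of positive weight.*

One write can be the target of RW edges from unboundedly many earlier readers. Routing these edges through an auxiliary node lets us build the graph while remembering few nodes.

**Lemma 9.** *Along an X-execution with trace τ, one can build a weighted graph H′ with the following properties.*

1. *H′ has a cycle of order edges if and only if H(τ) has one, and likewise for positive cycles.*
2. *The construction keeps polynomially many pointers to nodes. Each step adds edges and moves pointers only among nodes that are new or currently pointed to. These operations are computable in polynomial time from the step and the pending rules.*

*Proof of Theorem 3.* Extend the automaton of Lemma 7 so that it performs the construction of Lemma 9 and nondeterministically selects edges as they are created. Its state records which pointers are equal. For each node pointed to, it also records the numbers of selected incoming and outgoing edges. These numbers must not exceed 1. They must be equal when the node loses its last pointer or the execution ends.

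The states still have polynomial size. An accepting run selects a disjoint union of simple cycles of H′, and every simple cycle can be selected on its own. Give each transition the total weight of the edges it selects. By Lemmas 1, 8, and 9, the inclusion fails exactly when

- (a) some accepting run selects a nonempty set consisting of order edges, or
- (b) some accepting run has positive weight.

Condition (a) is a reachability question. For (b), let N be the number of states, which is at most exponential. Every run decomposes into a simple path and simple cycles of the automaton. Hence (b) implies that there is a positive accepting run of length less than N, or a positive closed walk of length at most N through a state that lies on an accepting run. Conversely, either of these implies (b), the second by repeating the walk.

Both can be guessed step by step, with lengths and weights of polynomially many bits. Savitch's theorem concludes the proof. □

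**Corollary 2.** *For X ∈ {PC, SI} and Y stronger than X, robustness and anomaly freedom against X relative to Y are PSPACE-complete.*

*Proof.* For robustness, take P′ = P. For anomaly freedom, let P′ be P without its timing constraints.

Hardness holds for clock-free programs, and also for X = CC. One process simulates a linear bounded automaton in its registers. On acceptance, it enables a litmus test with a second process, as in the alarm. The test is store buffering for X = CC, lost update for X = PC, and write skew for X = SI [8, Sect. 3.1]. □

*Remark.* We do not reuse the monitor of [8, Fig. 6], because as printed it misses some clock-free violations. Take four processes running t₁ = [y:=1; u:=1], t₂ = [r:=x; u:=2], t₃ = [x:=1; v:=1], and t₄ = [r:=y; v:=2]. The cycle t₁ –WW→ t₂ –RW→ t₃ –WW→ t₄ –RW→ t₁ is allowed by PC and not by SI. Started at t₂, that monitor reaches only the write part of t₄, so it never records the read of y and never reaches t₁. Starting at t₄ is symmetric.

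Theorem 3 also settles CC for programs that, like Betting, use only deadlines.

**Theorem 4.** *For deadline programs, robustness and anomaly freedom against CC, relative to each Y ∈ {PC, SI, SER}, are PSPACE-complete.*

*Proof.* Hardness was shown above. Delete the rules whose constraints are unsatisfiable. The constraints of any other rule say that `time` lies in an interval [lo, hi] with 0 ≤ lo ≤ hi ≤ ∞. Put lo(ι) = 0. A trace has a CC-timing exactly when the least candidate

θ(t) = max { lo(t′) : (t′,t) ∈ (PO ∪ WR)* }

satisfies θ(t) ≤ hi(t) for all t ≠ ι.

A clock-free program P♭ can compute this candidate as a logical clock, using polynomially many bits. Give each process a data register `clk` and each variable an extra field. A transaction takes the maximum of `clk`, lo, and the fields it reads. It assumes that the result is at most hi, and stores it in `clk` and in the fields it writes. Erasing the fields is a bijection from Tr_CC(P♭) to Tr_CC(P) that preserves dependencies.

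For clock-free programs, robustness against CC relative to PC reduces in polynomial time to reachability under SER, and so is in PSPACE ([8, Cor. 1 and Remark 1], based on [7]). If P♭ fails this test, P is neither anomaly-free nor robust relative to Y.

Otherwise Tr_CC(P♭) = Tr_PC(P♭). Let P♯ be P♭ with the constraints of P restored. Then P is anomaly-free exactly when Tr_PC(P♭) ⊆ Tr_Y(P♭), and robust exactly when Tr_PC(P♭) ⊆ Tr_Y(P♯). Theorem 3 decides both. □

## 6 Traces That Do Not Record Branches

The traces of [8] record reads and writes, but not the branches taken. This makes no difference to anomaly freedom, or to robustness of clock-free programs. Theorem 3, however, uses the fact that a trace determines its timing constraints. We show that this cannot be avoided.

**Theorem 5.** *Let X be weaker than Y, both among CC, PC, SI, SER. It is undecidable whether Tr_X(P) and Tr_Y(P) are equal after rule labels are erased, even for timeout programs with two processes and one timestamp register each.*

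*Proof.* Consider nondeterministic finite automata whose transitions carry a letter and a positive integer. Let R(A) be the set of pairs (word, total weight) of the accepting runs of A. These are ε-free generalized sequential machines with unary output, and Ibarra [14] proved that R(A) = R(B) is undecidable. By comparing each automaton with their union, we may assume R(B) ⊆ R(A). By adding rejecting sinks, we may assume that both have a run on every word.

We build processes p and q. Each rule also writes its name to a variable private to its process, which nobody reads. Names therefore remain visible when labels are erased.

Process q runs Open_q = [x := 1] at time 1. If X = CC, it then runs one more transaction at time 1, which only writes its name. At time 2 it runs Go = [last := time]. It then runs any number of Ticks, followed by Reply:

```
Tick:  [ assume time − last = 1; last := time ]
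Reply: [ r := f; assume r = 1 and time = last; g := 1 ]
```

Process p starts with Open_p, which is [x := 0] if X = PC and [r := x] otherwise. Two rules have this name, an *early* one at time 0 and a *late* one at time 2. Then p runs Go at time 2. It goes on to simulate B if it opened early, and A if it opened late. A transition with letter σ and weight m becomes the rule [assume time − last = m; last := time], named σ. From an accepting state, p may finish with

```
Ask:     [ assume time = last; f := 1 ]
Confirm: [ r := g; assume r = 1 and time = last ]
```

Call a trace *critical* if it has a dependency from Open_p to Open_q.

Suppose R(A) = R(B), and take a trace in Tr_CC(P). Let p open early if the trace is critical, and late otherwise. Choose a run of the corresponding automaton on the same word. If Ask occurs, choose it accepting and of the same weight as the original run. The serial order of the Open transactions then gives the required dependency. The only other dependencies between the processes go from Ask to Reply and from Reply to Confirm, and these transactions keep their times. So a SER-execution has the same erased trace.

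Now suppose (w,m) ∈ R(A) \ R(B). Consider the critical trace with word w, m Ticks, and Ask, Reply, and Confirm. It belongs to Tr_X(P) with a late opening. Indeed, for X = CC the critical dependency imposes nothing, and otherwise Open_q can commit at time 2.

Under Y, a late opening is impossible, since G_Y has a path from b(Open_p) to a begin event of q at time 1. An early opening is also impossible. Ask and Confirm are simultaneous and Reply lies between them, so the simulated run would be an accepting run of B on w of weight m. □

## 7 Related Work

The closest results are the clock-free reductions for transactional models [6,7,8]. Robustness relative to sequential consistency is in PSPACE for TSO [9]. The same holds for release/acquire [16], where reachability is undecidable [1], so hardness of reachability under a weak model does not by itself carry over to robustness.

Kobus Conrado, Spengler, Atig, and Pavlogiannis [15] prove PSPACE membership for all prefix-closed memory models definable in Kleene algebra with tests. They also prove undecidability for the Relaxed model, which is not prefix-closed. Our sets Tr_CC(P) are closed under causal prefixes. What fails here is that the last transaction of a minimal violation may be enabled only by a timing far from every serial one. Vandevoort et al. [19] prove undecidability of robustness against read committed for templates with functional constraints over unbounded databases. We know of no earlier study of robustness between consistency models for programs that read a clock.

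Representing a counter by the delay between two processes is a known idea. It gives lower bounds for reachability in time-constrained message sequence graphs [13] and in communicating timed processes [12]; see also [2]. Those models have reliable channels. Excluding cheating through a conserved total is also standard, for instance in [18]. Our constructions add that every trace stays SER-consistent until the machine halts, and in Theorem 1 even executable under SER within its timeouts.

Theorem 3 builds on two existing techniques: generating an execution graph with few active nodes, as in [15], and viewing timed runs as graphs of difference constraints [3]. Akshay et al. [4] decide a related conformance problem for regular collections of timed scenarios. There the times are part of the behaviors being compared, whereas here they are chosen separately for each model.

## A Proofs for Section 3

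*Proof of Lemma 1.* In an X-execution, every edge of G_X goes forward. So the graph is acyclic, and the clock values form an X-timing.

Conversely, let τ ∈ Tr_X(P) have timing θ. For X = SER, first set θ(c(t)) = θ(b(t)) for all t. This is allowed because the only edge into c(t) comes from b(t). List the events in a topological order of G_X(τ) along which θ does not decrease. For SER, put each commit directly after its begin. Insert ticks according to θ.

The WW edges make the writers of each variable commit in store order. By the WR and RW edges, the source of each read is then the last writer committed when the reader begins. So data values are those of τ, and timestamps are the times of their origins. All tests therefore pass. Under SI, the WW edges also keep two writers of a variable from being pending together. □

## B Proofs for Section 4

Each variable in this section is written by one process, so its store order is program order. CC-consistency then gives the following fact.

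(F) A transaction t does not read x from w if a later writer w′ of x satisfies (w′,t) ∈ (PO ∪ WR)⁺.

For P_M and a CC-timing θ, put T_{j,k} = θ(s_{j,k}), and T_{j,0} = 0 for j ≤ 3.

*Proof of Lemma 2.* A writer of one of the three variables writes all of them. By (F), s_{j,k} therefore reads them from a single transaction. This is not ι, because `ins` is an instruction, so it is some s_{j−1,m}. It supplies `pv` = T_{j−1,m−1} and `cu` = T_{j−1,m}.

By induction on k, the register `seen` holds T_{j−1,k−1} when s_{j,k} begins. The times T_{j−1,0}, T_{j−1,1},… are strictly increasing, so the test `pv = seen` gives m = k. □

*Proof of Lemma 3.* The trace contains no alarm transaction. Execute Start, if present, at time 0. At time 2k, execute serially those of s_{0,k},…,s_{4,k} that are present, in this order. By Lemma 2, they form an initial segment of the list, and each read has the same source as in the trace.

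In the k-th step of a process we have `time − last` = 2. For j ≥ 1 we also have `pv` = `seen` = 2(k−1) and `time` = `cu` = 2k. Since every u_j(I) is at least 2, all constraints hold. □

*Proof of Lemma 4.* Suppose a trace contains Check, and fix a CC-timing. By Lemma 2, all five processes handled the same path I₁,…,Iₙ of M, with Iₙ = `halt`. Since u₀ = 2, we have T_{0,n} = 2n. Check reads `cmd_0` from s_{0,n}, and by (F) also `cur_0`. Thus θ(Start) = 2n, and u₄ = 2 gives T_{4,n} = 4n.

Since S(`halt`) = {2,3,4}, we get T_{1,n} = T_{2,n} = T_{3,n} = 4n. By (1),

12n = Σ_{k=1..n} Σ_{j=1..3} (T_{j,k} − T_{j,k−1}) ≤ Σ_{k=1..n} Σ_{j=1..3} u_j(I_k) = 12n.

Hence T_{j,k} − T_{j,k−1} = u_j(I_k) for all k and all j ∈ {1,2,3}.

For i = 1,2, put v_k(i) = (T_{i+1,k} − T_{i,k})/3. Then v₀ = 0, and v_k = v_{k−1} + δ(I_k) by (1). We have v_k(i) ≥ 0 because s_{i+1,k} reads from s_{i,k}. If i ∈ Z(I_k), then i+1 ∈ S(I_k) and δ(I_k) = 0, so v_{k−1}(i) = v_k(i) = 0. This is a halting run.

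Conversely, take a halting run of length n. Consider the trace in which all processes handle its instructions with the sources given in Lemma 2, and Check reads from s_{0,n}. It is SER-consistent, by the order in the proof of Lemma 3 followed by Check, and hence CC-consistent. Define

- T_{0,k} = 2k;
- T_{j,k} = u_j(I₁) + … + u_j(I_k) for j = 1,2,3;
- θ(Start) = 2n, T_{4,k} = 2n + 2k, and θ(Check) = 4n.

By (1), T_{i+1,k} − T_{i,k} = 3v_k(i) for i = 1,2. Since vₙ = 0, the times T_{1,n}, T_{2,n}, T_{3,n} are equal. They sum to 12n, so each equals 4n = T_{4,n}. All timing constraints now hold.

It remains to see that no Step precedes its source. We have T_{0,k} ≤ T_{1,k} because u₁ ≥ 2, and T_{1,k} ≤ T_{2,k} ≤ T_{3,k} because v_k ≥ 0. Finally, u₃ ≥ 2 gives T_{3,k} ≤ 4n − 2(n−k) = T_{4,k}. □

*Proof of Lemmas 5 and 6.* Fix a trace in Tr_CC(Q_M). Let S_k and W_k be its k-th Send and Wait, and I_k their instruction.

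By (F), successive reads of a variable by one process never go back to an older write. The bit tests exclude reading the initial value and reading the same write twice in a row. So p_i reads the Sends with indices in some set K_i, each once and in increasing order. Let R_{i,k} be its transaction that reads from S_k. Likewise, p₀ reads strictly increasing non-initial writes of `ack_i`.

We claim that if W_k occurs and i ∈ Z(I_k), then k ∈ K_i and W_k reads from R_{i,k}. Let I_k be the m-th instruction sent that tests i. Then W_k reads the m′-th write of `ack_i` by p_i, for some m′ ≥ m. Say that this write is made by R_{i,k′}. Then I_{k′} is at least the m′-th instruction sent that tests i, so k′ ≥ k. If k′ > k, then S_{k′}, R_{i,k′}, W_k form a cycle in PO ∪ WR. Hence k′ = k, as claimed.

If Wait(`halt`) does not occur, neither does the alarm. List the transactions in rounds k = 1,2,…, each consisting of S_k, then the existing R_{i,k}, then W_k if it exists. This order extends PO, and every read has the last preceding write as its source. This proves Lemma 5.

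Suppose now that Wₙ occurs with Iₙ = `halt`. By the claim, n ∈ K_i for all i, so every p_i with i ≥ 1 is at its terminal node. Put g_k(i) = δ_i(I_k) if k ∈ K_i, and g_k(i) = −2 otherwise. Let v_k = g₁ + … + g_k. The constraints give θ(S_k) = θ(W_k) = 2k and, for k ∈ K_i,

θ(R_{i,k}) = 2 + Σ_{l ∈ K_i, l<k} (2 + δ_i(I_l)) = 2k + v_{k−1}(i).  (2)

Since R_{i,k} reads from S_k, we have v_{k−1}(i) ≥ 0 for k ∈ K_i. If i ∈ Z(I_k), then W_k reads from R_{i,k}, so v_{k−1}(i) = 0. In particular vₙ = v_{n−1} = 0. For k ∉ K_i we have v_{k−1}(i) = v_k(i) + 2, so downward induction shows that all v_k are nonnegative. As g_k ≤ δ(I_k), this is a lossy halting run.

Conversely, if M has a lossy halting run, then it has a halting run v₀,…,vₙ, thanks to the added loops. Let every p_i receive every instruction, with the sources given by the order in rounds above. This trace is SER-consistent, and hence CC-consistent. Setting θ(S_k) = θ(W_k) = 2k and using (2) gives a CC-timing. □
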